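# A Three-Moment Barrier for the Solvable High-Dimensional GAN

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove a limit on what noise-stabilized training can learn in the high-dimensional GAN of Wang, Hu and Lu. The generator has a learnable latent distribution, as those authors proposed, and the discriminator has a general smooth loss. We show that once training reaches the successful phase, the latent parameters follow an explicit diffusion on the scale of $n^3$ steps, where $n$ is the dimension. This description stays accurate for $\exp(n^\omega)$ steps, for some $\omega>0$. The diffusion depends on the standardized data only through their third moment. Thus no loss and no constant learning rates in this phase can separate two distributions that agree in three moments, whereas the third moment can be learned to any accuracy. Moreover, the stabilizing noise pushes the generator's kurtosis in a direction set by the loss alone. With a generic loss and a small learning rate, the modes of a Gaussian mixture generator merge into at most three clusters. This happens even when training starts at the true distribution and the discriminator is expressive enough to detect the collapse.

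## 1 Introduction

The goal of a generative adversarial network (GAN) [1] is to reproduce a whole distribution. Exact analyses of its training in high dimension have so far concerned a smaller task, the recovery of a feature subspace.

Wang, Hu and Lu [2] described $O(n)$ training steps of a single-layer GAN by an ordinary differential equation (ODE). They found a window of noise levels in which the generator recovers the features and the discriminator is fooled. They also proposed making the latent distribution learnable, for example as a Gaussian mixture. Bond and Doğan extended the ODE to multi-feature discriminators [3] and to structured latent variables [4]. The latter work shows that a quadratic discriminator sees only second moments, and it leaves higher-order discriminators open.

There is reason to expect a nonlinear discriminator to do much better. Online gradient descent needs about $n^{j-1}$ samples to find a direction that appears only in the $j$th cumulant. The cost becomes nearly linear when that cumulant is tied to a covariance spike [5–7], and in the model of [2] all cumulants lie along the spike.

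In this paper, we show that this expectation fails in the successful phase. We make two contributions.

- We solve the long-time dynamics of the model with one feature, a learnable latent distribution and general losses. The limit is a diffusion, and our error bound is uniform over $\exp(n^\omega)$ steps. It yields a lower bound: nothing beyond the third moment of the data is learned or retained. We also show that the number three is sharp.
- For Gaussian mixture generators, we compute the stationary law of the mode locations. It concentrates on configurations with at most three distinct modes. In an explicit example, training leaves a global minimax solution for a strictly worse generator with two modes, while the overlaps studied in [2] continue to indicate success.

This collapse differs from those caused by limited discriminator capacity [8] or by an unlucky initialization [9]. A two-moment barrier is known for diffusion models in the lazy regime [10], where features are not learned.

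Our proof uses perturbed test functions [11, 12]. Ornstein–Uhlenbeck fluctuations around the fixed points of high-dimensional ODE limits were studied in [13]. The idea that such fluctuations drive a slow motion along a manifold of equilibria comes from [14–16]. That motion takes (step size)$^{-2}$ steps, which is $n^2$ here. Our latent parameters are still frozen on that scale, and we have to go one order further.

Section 2 specifies the model, Section 3 states the limit theorem, and Section 4 derives the lower bound and the collapse. Section 5 concludes. All proofs are in the Supplementary Materials.

## 2 Formulations

**Model for the real data.** We use the spiked model of [2] with one feature:
$$y=c\,u+\sqrt\eta\,a .$$
Here $u\in\mathbb R^n$ is a unit vector, $\eta>0$, and $a\sim\mathcal N(0,I_n)$. The latent variable $c\sim\nu$ has mean $0$ and variance $1$. We write $m_j=\mathbb E c^j$.

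**The GAN model.** The generator produces
$$\tilde y=\tilde c\,v+\sqrt\eta\,\tilde a,\qquad \tilde c=\Gamma(\zeta;\theta),$$
where $\tilde a\sim\mathcal N(0,I_n)$ and $\zeta$ is a random seed. Its parameters are a unit vector $v$ and a point $\theta\in\mathcal M$. The set $\mathcal M$ is a compact, connected, smooth submanifold without boundary of a fixed Euclidean space.

We denote the law of $\tilde c$ by $\nu_\theta$ and its moments by $\tilde m_j(\theta)$. The latent variable is standardized, so that $\tilde m_1\equiv0$ and $\tilde m_2\equiv1$. The first two moments are therefore correct by construction.

The discriminator is a unit vector $w$. It maximizes, and the generator minimizes,
$$\mathbb E F(y^\top w)-\mathbb E\tilde F(\tilde y^\top w).\tag{1}$$
The functions $F,\tilde F$ absorb both the activation and the loss. We put $f=F'$ and $\tilde f=\tilde F'$.

**The training algorithm.** Each step draws a real sample $y$ and two fake samples $\tilde y,\tilde y'$, with all latent variables and noises fresh and independent. It then sets
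$$\begin{aligned}
w_{k+1}&=\Pi_{\mathbb S}\Big(w_k+\tfrac{\tau}{n}\big[y f(y^\top w_k)-\tilde y\tilde f(\tilde y^\top w_k)\big]\Big),\\
v_{k+1}&=\Pi_{\mathbb S}\Big(v_k+\tfrac{\tilde\tau}{n}\tilde f(\tilde y'^\top w_k)\,\tilde c'\,w_k\Big),\\
\theta_{k+1}&=\Pi_{\mathcal M}\Big(\theta_k+\tfrac{\hat\tau}{n}\tilde f(\tilde y'^\top w_k)\,(v_k^\top w_k)\,\nabla\Gamma(\zeta';\theta_k)\Big).
\end{aligned}\tag{2}$$
Here $\Pi_{\mathbb S}$ and $\Pi_{\mathcal M}$ are nearest-point projections onto the unit sphere and onto $\mathcal M$, and $\nabla$ is the gradient on $\mathcal M$. The learning rates $\tau,\tilde\tau,\hat\tau$ are positive constants. The first two lines are the norm-constrained algorithm of [2], implemented as in [4]. The third is the corresponding gradient step for $\theta$.

**Example 1.** Let $L\ge3$ and
$$\mathcal M=\Big\{\theta\in\mathbb R^L:\ \sum_j\theta_j=0,\ \sum_j\theta_j^2=L\Big\}.$$
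Take $\zeta$ uniform on $\{1,\dots,L\}$ and $\Gamma(\zeta;\theta)=\theta_\zeta$. The generator is then a mixture of $L$ equally likely Gaussians with learnable means $\theta_jv$.

## 3 Long-Time Dynamics of the GAN

**Definition 1.** The *macroscopic state* consists of the overlaps $P_k=u^\top v_k$, $q_k=u^\top w_k$ and $r_k=v_k^\top w_k$. We write $x_k=(q_k,r_k)^\top$.

For a function $g$, let $\langle g\rangle=\mathbb E\,g(\sqrt\eta\,e)$ with $e\sim\mathcal N(0,1)$. Define
$$\kappa=\langle f'\rangle,\qquad\tilde\kappa=\langle\tilde f'\rangle,\qquad\alpha=\tilde\tau/\tau,\qquad\chi=\tfrac12\tau\eta\big(\langle f^2\rangle+\langle\tilde f^2\rangle\big).$$
Only $u$ and the initial state may depend on $n$. We make four assumptions.

- **(A.1)** The variables $|c|$ and $\|\zeta\|$ have a finite exponential moment.
- **(A.2)** The functions $f,\tilde f$ are smooth. They and all their derivatives grow at most polynomially.
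- **(A.3)** The map $\Gamma$ is smooth in $\theta$. It and each of its $\theta$-derivatives are bounded by a polynomial in $\|\zeta\|$. Also, $\mathbb E(t\cdot\nabla\Gamma)^2>0$ for every nonzero tangent vector $t$.
- **(A.4)** The noise level satisfies
$$\max\big\{\kappa-\tilde\kappa,\ \tfrac12(\kappa-\tilde\kappa+\alpha\tilde\kappa)\big\}<\chi<\kappa .$$

The last part of (A.3) excludes redundant parameters, and it holds in Example 1. Assumption (A.4) is the window for successful training. For the quadratic loss it reads $\alpha/2<\tau\eta^2<1$, which is the interior of the condition in [2, Claim 1]. Suitable learning rates exist whenever $\kappa,\tilde\kappa>0$.

### 3.1 Macroscopic dynamics

We index the three samples of a step by $i=1,2,3$. Put $i'=\min\{i,2\}$, $f_1=f$, $f_2=f_3=\tilde f$, and
$$b_1=\tau(1,P)^\top,\qquad b_2=-\tau(P,1)^\top,\qquad b_3=\tilde\tau(0,1)^\top .$$
Near $x=0$, the drift matrix and the noise covariance of $x_k$ are
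$$J=\tau\begin{bmatrix}\kappa-\chi&-\tilde\kappa P\\ \kappa P&(\alpha-1)\tilde\kappa-\chi\end{bmatrix},\qquad
G=2\tau\chi\begin{bmatrix}1&P\\P&1\end{bmatrix}+\sum_{i=1}^3\langle f_i^2\rangle b_ib_i^\top .$$
We call $J$ stable if its eigenvalues have negative real parts. In that case, let $\Sigma(P)$ solve $J\Sigma+\Sigma J^\top+G=0$. Define
$$\beta(P)=\tilde\tau\tilde\kappa(\Sigma_{12}-P\Sigma_{22})-\tfrac12\tilde\tau^2\langle\tilde f^2\rangle P,\qquad
p_*=\Big[\frac{(\kappa-\chi)(\tilde\kappa+\chi-\alpha\tilde\kappa)}{\kappa\tilde\kappa}\Big]^{1/2}.$$
The threshold $p_*$ is that of [2], written for general losses. The function $\beta$ is the averaged drift of $P_k$ on the scale of $n^2$ steps.

**Claim 1.** *We have $0<p_*<1$, and $J$ is stable for $P\in(p_*,1]$. On this interval $\beta$ has exactly one zero $\bar p$. This zero is simple, $\bar p<1$, and $\beta>0$ on $(p_*,\bar p)$.*

We also need the response of the discriminator to third moments. With $\ell_i(t)=[e^{tJ}b_i]_2$ and $\varsigma_i(t)=[e^{tJ}\Sigma]_{2,i'}$, set
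$$I_i(P)=\int_0^\infty\!\Big\{\tfrac32\langle f_i''\rangle\,\ell_i\big(\Sigma_{22}\Sigma_{i'i'}+2\varsigma_i^2\big)+3\langle(f_i^2)'\rangle\,\ell_i^2\varsigma_i+\langle f_i^3\rangle\,\ell_i^3\Big\}\,dt.\tag{3}$$
Finally, let
$$\sigma^2=\Sigma_{22}(\bar p)>0,\qquad A=I_1(\bar p),\qquad B=-I_2(\bar p)-I_3(\bar p).$$
These three numbers depend only on $f,\tilde f,\eta,\tau,\tilde\tau$.

### 3.2 Dynamics of the latent distribution

Define the potential
$$\Psi(\theta)=\tfrac16\langle\tilde f''\rangle\Big(A\,m_3\,\tilde m_3(\theta)-\tfrac12B\,\tilde m_3(\theta)^2\Big)+\tfrac18\langle\tilde f'''\rangle\,\sigma^4\,\tilde m_4(\theta).\tag{4}$$
Let $\Theta_s$ be the diffusion on $\mathcal M$ that starts at $\theta_0$ and has infinitesimal operator
$$\mathcal A\varphi=\hat\tau\,\nabla\Psi\cdot\nabla\varphi+\tfrac12\hat\tau^2\sigma^2\langle\tilde f^2\rangle\,\mathcal D\varphi,\qquad
\mathcal D\varphi=\mathbb E_\zeta\,\mathrm{Hess}\,\varphi\,[\nabla\Gamma,\nabla\Gamma].\tag{5}$$
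It is elliptic by (A.3), so it has a unique stationary law $\pi$.

**Theorem 1.** *Assume (A.1)–(A.4). Fix $p_0\in(p_*,1]$ and $p_1\in(p_*,\min\{p_0,\bar p\})$. There are $\delta_0,\omega,\gamma>0$ such that the following holds, with $N_n=\lfloor\exp(n^\omega)\rfloor$, for all large $n$ and every initial state satisfying*
$$P_0\ge p_0,\qquad\|x_0\|\le\delta_0.\tag{6}$$

*(i) With probability at least $1-N_n^{-2}$, every $k\le N_n$ satisfies*
$$P_k\ge p_1,\qquad \|x_k\|\le C\big(\|x_0\|e^{-\gamma k/n}+n^{-9/20}\big).$$

*(ii) For every smooth $\varphi$ on $\mathcal M$ and every $k\le N_n$,*
$$\big|\mathbb E\varphi(\theta_k)-\mathbb E\varphi(\Theta_{k/n^3})\big|\le C_\varphi\big(n^{-1/4}+\|x_0\|^3e^{-\gamma k/n^3}\big).$$

Condition (6) describes a neighborhood of the successful fixed points of [2]. It includes perfect feature recovery, $v_0=u$ with $w_0\perp u$. By the strong Markov property, the theorem applies to any run from the first time it satisfies (6). Whatever $\theta$ has learned before that time is forgotten over the next $O(n^3)$ steps. Negative overlaps are covered by replacing $(u,c)$ with $(-u,-c)$.

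We outline the mechanism. The parameter $\theta$ ascends the function
$$\mathbb E\tilde F(r\tilde c+\sqrt\eta e)=\langle\tilde F\rangle+\tfrac12\tilde\kappa r^2+\tfrac16\langle\tilde f''\rangle r^3\tilde m_3+\tfrac1{24}\langle\tilde f'''\rangle r^4\tilde m_4+O(r^5).$$
In the successful phase, $r$ is nearly Gaussian with variance $\sigma^2/n$. The time average of $r^4$ is about $3\sigma^4/n^2$, whatever the data are. The time average of $r^3$ vanishes at leading order, and its first correction is $(Am_3-B\tilde m_3)/n^2$. With step size $\hat\tau/n$, both terms give a drift of order $n^{-3}$, which is also the variance of one step. Higher moments of the data enter only at smaller orders.

## 4 Analysis of the Limiting Diffusion

The data enter (5) only through $m_3$. This gives a lower bound, which we state in the Wasserstein distance $W_1$.

**Corollary 1.** *Assume (A.1)–(A.4) for two data laws $\nu,\nu'$ with the same third moment. Train once on each, from a common initial state with $P_0\ge p_0$ and $x_0\to0$. Then, for every continuous $\varphi$ and uniformly in $k\le N_n$,*
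$$\mathbb E_\nu\varphi(\theta_k)-\mathbb E_{\nu'}\varphi(\theta_k)\to0,$$
$$\max\big\{\mathbb E_\nu W_1(\nu_{\theta_k},\nu),\ \mathbb E_{\nu'}W_1(\nu_{\theta_k},\nu')\big\}\ge\tfrac12W_1(\nu,\nu')-o(1).$$
*If the two runs start from different states satisfying (6), the same holds uniformly over $k_n\le k\le N_n$ whenever $k_n/n^3\to\infty$.*

For instance, Example 1 represents both $(-1,-1,1,1)$ and $(-\sqrt2,0,0,\sqrt2)$ exactly. On one of these targets the error is at least $\sqrt2/4-o(1)$, for every loss and all learning rates satisfying our assumptions. The obstacle is not statistical. If $v_0=u$, then $v_0^\top y=c+\sqrt\eta e$, so a number of samples independent of $n$ tells the two targets apart.

We next identify what the generator produces instead.

**Theorem 2.** *For the generator of Example 1, under (A.1)–(A.4),*
$$\pi(d\theta)\ \propto\ \exp\Big(\frac{2L\,\Psi(\theta)}{\hat\tau\sigma^2\langle\tilde f^2\rangle}\Big)\,d\theta.\tag{7}$$
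*For every $\delta>0$ and every sufficiently small $\hat\tau$, there is an $s$ such that, for all large $n$ and every initial state satisfying (6),*
$$\mathbb P\big(\operatorname{dist}(\theta_k,\arg\max\Psi)>\delta\big)<\delta\qquad\text{whenever } sn^3\le k\le N_n .$$

*(a) If $\langle\tilde f'''\rangle\ne0$, every maximizer of $\Psi$ has at most three distinct coordinates.*

*(b) If $\langle\tilde f''\rangle=0$, $\langle\tilde f'''\rangle<0$ and $L$ is even, every maximizer has $\nu_\theta$ uniform on $\{-1,1\}$, regardless of the data.*

The time scale is sharp. If $x_0\to0$, Theorem 1 shows that $\theta_k$ is still close to $\theta_0$ after $o(n^3)$ steps. The next example shows that the collapse occurs even when the discriminator is able to penalize it.

**Example 2.** Gaussian smoothing is invertible on polynomials, so we can choose $F=\tilde F$ with
$$\bar F(t):=\mathbb EF(t+\sqrt\eta e)=\tfrac12t^2-\tfrac14t^4+t^6 .$$
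Then $\kappa=1$, $\langle f''\rangle=0$ and $\langle f'''\rangle=-6$. Let $L\ge4$ be even, and let $\nu=\nu_{\theta_0}$ have $L$ distinct atoms. Start from $v_0=u$ and $w_0\perp u$.

At this generator, (1) vanishes for every $w$. It is a global minimax solution, because a discriminator orthogonal to $u$ and $v$ achieves zero against any generator. By Theorem 2(b), training with small $\hat\tau$ drives the latent law close to the uniform law on $\pm1$.

Now $\bar F$ increases with $t^2$, and $m_6\ge m_4^2\ge m_4>1$. Against the two-point law and any $v$, the discriminator $w=u$ would therefore achieve
$$\mathbb E\bar F(c)-\bar F(P)\ \ge\ (m_6-1)-\tfrac14(m_4-1)\ \ge\ \tfrac34(m_4-1)>0 .$$
By Theorem 1(i), training does not find this discriminator within $N_n$ steps.

Finally, the third moment can be learned, so the hypothesis of Corollary 1 cannot be weakened to two matching moments.

**Theorem 3.** *In Example 1, assume (A.1)–(A.2), $f=\tilde f$, $\kappa>0$ and $\langle f''\rangle\neq0$. Suppose that $\{\theta:\tilde m_3(\theta)=m_3\}$ is nonempty, and let $\mathcal S$ be the set of maximizers of $\langle f'''\rangle\tilde m_4$ on it. For every $\delta>0$, there are learning rates satisfying (A.4) for which*
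$$\bar p>1-\delta\qquad\text{and}\qquad\pi\big(\operatorname{dist}(\theta,\mathcal S)>\delta\big)<\delta .$$

When $\langle f'''\rangle<0$, the set $\mathcal S$ has a classical meaning. The identity behind Pearson's inequality is
$$\tilde m_4-\tilde m_3^2-1=\mathbb E(\tilde c^2-\tilde m_3\tilde c-1)^2 .$$
It shows that the smallest possible fourth moment belongs to the two-point law sharing three moments with $\nu$. If the weights of that law are multiples of $1/L$, then $\mathcal S$ represents exactly that law. In this case the GAN computes the two-point Gauss quadrature of the data.

## 5 Conclusion

Noise stabilizes the GAN of [2] by keeping the discriminator almost orthogonal to the feature. We have shown that this limits the successful phase to exactly three moments. The remaining fluctuations erase any finer information and can merge the modes of a perfectly trained generator.

Our results concern one feature, a single-feature discriminator, a standardized latent variable and constant learning rates. They do not exclude learning higher moments during the initial transient or outside the window (A.4). Whether wide discriminators face a similar barrier remains open.

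## References

[1] I. Goodfellow et al. Generative adversarial nets. NeurIPS, 2014.

[2] C. Wang, H. Hu, Y. M. Lu. A solvable high-dimensional model of GAN. NeurIPS, 2019. arXiv:1805.08349.

[3] A. Bond, Z. Doğan. Exploring the precise dynamics of single-layer GAN models: leveraging multi-feature discriminators for high-dimensional subspace learning. arXiv:2411.00498.

[4] A. Bond, Z. Doğan. Solvable high-dimensional GAN dynamics under structured and mismatched second moments. arXiv:2606.27246.

[5] G. Ben Arous, R. Gheissari, A. Jagannath. Online stochastic gradient descent on non-convex losses from high-dimensional inference. JMLR, 2021.

[6] L. Bardone, S. Goldt. Sliding down the stairs: how correlated latent variables accelerate learning with neural networks. arXiv:2404.08602.

[7] L. Bardone, C. Merger, S. Goldt. A theory of learning data statistics in diffusion models, from easy to hard. arXiv:2603.12901.

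[8] S. Arora, R. Ge, Y. Liang, T. Ma, Y. Zhang. Generalization and equilibrium in generative adversarial nets. ICML, 2017.

[9] J. Li, A. Madry, J. Peebles, L. Schmidt. On the limitations of first-order approximation in GAN dynamics. arXiv:1706.09884.

[10] H. Latourelle-Vigeant, S. Chewi, A.-A. Pooladian, J. Sous, T. Misiakiewicz. Generalization, memorization, and overfitting for diffusion models trained in the lazy high-dimensional regime. arXiv:2608.23938.

[11] G. Papanicolaou, D. Stroock, S. R. S. Varadhan. Martingale approach to some limit theorems. Duke Turbulence Conference, 1977.

[12] H. Kushner. *Approximation and Weak Convergence Methods for Random Processes*. MIT Press, 1984.

[13] G. Ben Arous, R. Gheissari, A. Jagannath. High-dimensional limit theorems for SGD: effective dynamics and critical scaling. arXiv:2206.04030.

[14] G. Katzenberger. Solutions of a stochastic differential equation forced onto a manifold by a large drift. Ann. Probab., 1991.

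[15] G. Blanc, N. Gupta, G. Valiant, P. Valiant. Implicit regularization for deep neural networks driven by an Ornstein–Uhlenbeck like process. COLT, 2020.

[16] Z. Li, T. Wang, S. Arora. What happens after SGD reaches zero loss? A mathematical framework. arXiv:2110.06914.

[17] P.-A. Absil, J. Malick. Projection-like retractions on matrix manifolds. SIAM J. Optim., 2012.

# Supplementary Materials

Section S-I proves Claim 1, and Section S-II expands one training step. Sections S-III and S-IV prove the two parts of Theorem 1. Section S-V proves the results of Section 4.

*Notation.* We put $\epsilon=n^{-1/2}$, $\rho=\|x\|+\epsilon$ and $X=(Q,R)^\top=x/\epsilon$. Note that $\epsilon\le\rho\le3$. The symbol $\Delta$ denotes a one-step increment, and $\mathbb E_k$ is the expectation given the past up to step $k$. We omit $k$ when possible. Constants $C$ may change between lines, but they do not depend on $n$, $k$ or the state.

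## S-I Proof of Claim 1

Let $\mu_1=\kappa-\chi$ and $\mu_2=\tilde\kappa+\chi-\alpha\tilde\kappa$. Assumption (A.4) says that $0<\mu_1<\min\{\tilde\kappa,\mu_2\}$. In particular $\kappa$, $\tilde\kappa$, $\chi$ and $\langle\tilde f^2\rangle$ are positive. Since
$$0<\mu_1\mu_2<\mu_1(\tilde\kappa+\chi)<\tilde\kappa(\mu_1+\chi)=\kappa\tilde\kappa,$$
we have $0<p_*<1$. Stability for $P>p_*$ follows from
$$T:=-\operatorname{tr}J=\tau(\mu_2-\mu_1)>0,\qquad D:=\det J=\tau^2\kappa\tilde\kappa(P^2-p_*^2).$$

Let $J^\#$ be the adjugate of $J$. Using $JJ^\#=DI$ and $J+J^\#=-TI$, one checks that
$$\Sigma=\frac{\Omega}{2TD},\qquad\Omega=DG+J^\#G(J^\#)^\top .$$
The off-diagonal entries of $G$ and $J^\#$ are constant multiples of $P$. The diagonal of $G$ is affine in $P^2$, and that of $J^\#$ is constant. Hence $\Omega_{12}$ is an odd polynomial in $P$ of degree at most $3$, and $\Omega_{22}$ is an even one of degree at most $4$. It follows that
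$$\frac{2TD\,\beta(P)}{P}=\tilde\tau\tilde\kappa\Big(\frac{\Omega_{12}}P-\Omega_{22}\Big)-\tilde\tau^2\langle\tilde f^2\rangle TD\tag{S-1}$$
is a polynomial of degree at most two in $P^2$. We find its sign at both endpoints.

At $P=p_*$, we have $D=0$ and $G\succ0$. The matrix $J^\#$ has rank one, and its range is $\ker J$, which is spanned by $z=(\tilde\kappa p_*,\mu_1)^\top$. Thus $\Omega$ is a positive multiple of $zz^\top$, and (S-1) has the sign of $\mu_1(\tilde\kappa-\mu_1)>0$.

At $P=1$, take $z=(1,-1)^\top$. Then
$$z^\top J=-\tau\chi z^\top-\tilde\tau\tilde\kappa\,(0,1),\qquad z^\top Gz=\tilde\tau^2\langle\tilde f^2\rangle>0 .$$
The equation $z^\top(J\Sigma+\Sigma J^\top+G)z=0$ gives $\beta(1)=-\tau\chi\,z^\top\Sigma z$. The same equation rules out $\Sigma z=0$. Since $\Sigma\succeq0$, we get $\beta(1)<0$.

A polynomial of degree at most two with opposite signs at two points has exactly one root between them, and that root is simple. ∎

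## S-II Expansion of one training step

Condition on the current state. Let $c_i$ and $a_i$ be the latent variable and the noise of sample $i$, and let $\zeta_2,\zeta_3$ be the two seeds. Define
$$e_i=a_i^\top w,\qquad a_i^\perp=a_i-e_iw,\qquad\hat f_i=f_i\big(c_i[x]_{i'}+\sqrt\eta\,e_i\big),$$
$$g_i=[u,v]^\top a_i^\perp,\qquad Z_{ij}=\epsilon\big(a_i^\perp\cdot a_j^\perp-(n-1)\mathbf 1_{i=j}\big).$$
The variables $g_i$ and $Z_{ij}$ are centered, and they are independent of all the $c_i$ and $e_i$. Each $g_i$ is Gaussian with covariance $\begin{bmatrix}1&P\\P&1\end{bmatrix}-xx^\top$.

Let $\Xi$ be one plus the sum of the norms of $c_1,\zeta_2,\zeta_3$ and all the $e_i,g_i,Z_{ij}$. By (A.1) and Bernstein's inequality, $\|\Xi\|_{L^p}\le Cp$ for $p\ge1$. We write $O_*(t)$ for a random quantity bounded by $C\Xi^Ct$.

Put $s_1=m_3$ and $s_2=s_3=\tilde m_3(\theta)$. For a smooth $\varphi$ on $\mathcal M$, put
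$$\begin{aligned}
\beta_0&=\tilde\tau\tilde\kappa R(Q-PR)-\tfrac12\tilde\tau^2\langle\tilde f^2\rangle P,\\
U_3&=\tfrac16\hat\tau\langle\tilde f''\rangle\,\nabla\tilde m_3\cdot\nabla\varphi,\\
U_4&=\tfrac1{24}\hat\tau\langle\tilde f'''\rangle R^4\,\nabla\tilde m_4\cdot\nabla\varphi+\tfrac12\hat\tau^2\langle\tilde f^2\rangle R^2\,\mathcal D\varphi .
\end{aligned}$$

**Lemma 1.** *We have $n\Delta x=O_*(1)$, $n\Delta P=O_*(\rho)$ and $n\Delta\theta=O_*(\rho)$. Moreover,*
$$\mathbb E_k[n\Delta x]=Jx+\tfrac12\sum_is_i\langle f_i''\rangle[x]_{i'}^2\,b_i+O(\rho^3),\tag{S-2}$$
$$\mathbb E_k[(n\Delta x)^{\otimes2}]=G+\sum_is_i\langle(f_i^2)'\rangle[x]_{i'}\,b_i^{\otimes2}+O(\rho^2),\tag{S-3}$$
$$\mathbb E_k[(n\Delta x)^{\otimes3}]=\sum_is_i\langle f_i^3\rangle\,b_i^{\otimes3}+O(\rho),\tag{S-4}$$
$$\mathbb E_k[n\Delta P]=\epsilon^2\beta_0+O(\rho^3),\tag{S-5}$$
$$\mathbb E_k[n\Delta\varphi(\theta)]=\epsilon^3R^3U_3+\epsilon^4U_4+O(\rho^5\|\varphi\|_{C^3}).\tag{S-6}$$
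*In particular, $\mathbb E_k[n\Delta\theta]=O(\rho^3)$.*

*Proof.* Let $\xi=y\hat f_1-\tilde y\hat f_2$, $K=\tau^2\|\xi\|^2/(2n)$ and $H=\tau w^\top\xi+K$. Direct expansion gives
$$w^\top\xi=(c_1q+\sqrt\eta e_1)\hat f_1-(c_2r+\sqrt\eta e_2)\hat f_2,$$
$$K=\tfrac12\tau^2\eta\big[\hat f_1^2+\hat f_2^2+\epsilon\big(Z_{11}\hat f_1^2-2Z_{12}\hat f_1\hat f_2+Z_{22}\hat f_2^2\big)\big]+O_*(\epsilon^2).$$
Before projection, the new vectors are $w'=w+\epsilon^2\tau\xi$ and $v'=v+\epsilon^2\tilde\tau c_3\hat f_3w$. Their squared norms are
$$\|w'\|^2=1+2\epsilon^2H,\qquad\|v'\|^2=1+2\epsilon^2\tilde\tau c_3\hat f_3r+\epsilon^4\tilde\tau^2c_3^2\hat f_3^2 .$$
Set
$$Y=\sum_ib_ic_i\hat f_i+\tau\sqrt\eta\,(g_1\hat f_1-g_2\hat f_2).$$
The unnormalized overlaps are then exactly
$$\begin{bmatrix}u^\top w'\\v'^\top w'\end{bmatrix}=x+\epsilon^2\big[Y+\tau\sqrt\eta(e_1\hat f_1-e_2\hat f_2)x\big]+\epsilon^4\tau c_3\hat f_3(w^\top\xi)b_3,$$
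together with $u^\top v'=P+\epsilon^2\tilde\tau c_3\hat f_3q$. Dividing by the norms and expanding, we obtain
$$n\Delta x=Y-Kx+\mathcal E,\tag{S-7}$$
$$\mathcal E=-\tau(qc_1\hat f_1-rc_2\hat f_2)x-r^2c_3\hat f_3b_3+\epsilon^2\big[\tau c_3\hat f_3(w^\top\xi)b_3-HY\big]+O_*(\rho^3),$$
$$n\Delta P=\tilde\tau c_3\hat f_3(q-Pr)-\tfrac12\epsilon^2\tilde\tau^2c_3^2\hat f_3^2P+O_*(\epsilon^2\rho^2).\tag{S-8}$$
These expansions are valid when both squared norms lie in $[\frac12,\frac32]$. Otherwise $C\Xi^C\ge n$. Since overlaps are bounded and $\rho\ge\epsilon$, the remainder bounds then hold after enlarging the exponent of $\Xi$.

Up to $O_*(\rho)$, each of $\hat f_i$, $w^\top\xi$, $K$ and $H$ is a function of $(e_1,e_2,e_3)$ alone. The variables $c_i$ and $g_i$ are centered and independent of that triple. Therefore
$$\mathcal E=O_*(\rho^2),\qquad\mathbb E_k\mathcal E=O(\rho^3),\qquad\mathbb E_k[KY]=O(\rho).$$
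Taylor expansion in $[x]_{i'}$ gives
$$\begin{aligned}
\mathbb E_k[c_i\hat f_i]&=\langle f_i'\rangle[x]_{i'}+\tfrac12s_i\langle f_i''\rangle[x]_{i'}^2+O(\rho^3),\\
\mathbb E_k[c_i^2\hat f_i^2]&=\langle f_i^2\rangle+s_i\langle(f_i^2)'\rangle[x]_{i'}+O(\rho^2),\\
\mathbb E_k[\hat f_i^2]&=\langle f_i^2\rangle+O(\rho^2).
\end{aligned}$$
The last line implies $\mathbb E_kK=\tau\chi+O(\rho^2)$. Since $Jx=\sum_i\langle f_i'\rangle[x]_{i'}b_i-\tau\chi x$, taking means in (S-7) and (S-8) proves (S-2) and (S-5).

Next, $\mathbb E_k(n\Delta x)^{\otimes2}=\mathbb E_kY^{\otimes2}+O(\rho^2)$. The three samples contribute independent summands to $Y$, each with mean $O(\rho)$. Adding their second moments proves (S-3).

For (S-4), we replace $n\Delta x$ by $Y$ and $\hat f_i$ by $f_i(\sqrt\eta e_i)$, at a cost of $O(\rho)$. The three summands are now centered, so their third moments add. The centered Gaussian vectors $g_i$ contribute nothing to these moments.

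Finally, the step for $\theta$ is the tangent vector $t=\epsilon^2\hat\tau r\hat f_3\nabla\Gamma=O_*(\epsilon^2\rho)$. On tangent vectors, the nearest-point projection agrees with the exponential map to second order [17]. Hence
$$\Delta\varphi=\nabla\varphi\cdot t+\tfrac12\mathrm{Hess}\,\varphi[t,t]+O(\|t\|^3\|\varphi\|_{C^3}).$$
Using $\mathbb E[\Gamma^j\nabla\Gamma]=\nabla\tilde m_{j+1}/(j+1)$, we find
$$\mathbb E_k[\hat f_3\nabla\Gamma]=\sum_{j=0}^3\frac{\langle\tilde f^{(j)}\rangle r^j}{(j+1)!}\nabla\tilde m_{j+1}+O(\rho^4).$$
The terms $j=0,1$ vanish by standardization. In the Hessian term, replacing $\hat f_3^2$ by $\tilde f(\sqrt\eta e_3)^2$ changes $\mathbb E_k[n\Delta\varphi]$ by $O(\epsilon^2\rho^3\|\varphi\|_{C^2})$. This proves (S-6). The last assertion follows by taking $\varphi$ to be a coordinate function. ∎

We now define two operators on polynomials in $X$. With $\partial_i=b_i\cdot\nabla_X$, let
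$$\mathcal L_0=JX\cdot\nabla_X+\tfrac12G:\nabla_X^2,$$
$$\mathcal L_1=\sum_is_i\Big[\tfrac12\langle f_i''\rangle[X]_{i'}^2\,\partial_i+\tfrac12\langle(f_i^2)'\rangle[X]_{i'}\,\partial_i^2+\tfrac16\langle f_i^3\rangle\,\partial_i^3\Big].$$

**Lemma 2.** *Let $m\ge1$, and let $\psi$ be a polynomial in $X$ of degree at most $m$ whose coefficients are smooth in $(P,\theta)\in[-1,1]\times\mathcal M$. Then $n\Delta(\epsilon^m\psi)=O_*(\rho^{m-1})$, and*
$$\mathbb E_k[n\Delta(\epsilon^m\psi)]=\epsilon^m\mathcal L_0\psi+\epsilon^{m+1}\mathcal L_1\psi+O(\rho^{m+2}).$$
*The second term on the right is $O(\rho^{m+1})$. All constants are proportional to the $C^2$ norm of the coefficients.*

*Proof.* Regard $\Phi=\epsilon^m\psi$ as a function of $(x,P,\theta)$, extended smoothly in $\theta$ to the ambient space. Its $x$-derivatives of order $j\le m$ are $O(\rho^{m-j})$ at the current state and $O_*(\rho^{m-j})$ along the step. Higher $x$-derivatives vanish. The same bounds hold after differentiating up to twice in $(P,\theta)$. This gives the bound on the increment.

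First move $x$ alone and expand to third order. Equations (S-2)–(S-4) give the two main terms. Their errors, together with the Taylor remainder, are at most a constant times
$$\rho^{m-1}\rho^3+\epsilon^2\rho^{m-2}\rho^2+\epsilon^4\rho^{m-3}\rho+\epsilon^6\rho^{m-4}\le4\rho^{m+2}.$$
Then move $(P,\theta)$. This adds to $n\Delta\Phi$ the quantity
$$\nabla_{P,\theta}\Phi(x,P,\theta)\cdot n\Delta(P,\theta)+O_*(\epsilon^2\rho^m).$$
Its mean is $O(\rho^{m+2})$, because $\mathbb E_k[n\Delta(P,\theta)]=O(\rho^2)$. Lastly, $\mathcal L_1\psi$ has degree at most $m+1$, which gives the bound on the second term. ∎

Let $\mathsf E_P$ denote the mean over $X\sim\mathcal N(0,\Sigma(P))$.

**Lemma 3.** *Let $P\in(p_*,1]$. For each polynomial $\psi$, there is a unique polynomial $\mathcal R\psi$ without constant term such that*
$$\mathcal L_0\mathcal R\psi=\mathsf E_P\psi-\psi.$$
*The linear map $\mathcal R$ is smooth in $P$ and does not raise the degree. The cubic $h=\mathcal R(R^3)$ satisfies*
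$$\mathcal L_0h=-R^3,\qquad\mathsf E_P\mathcal L_1h=\sum_is_iI_i(P).\tag{S-9}$$

*Proof.* The operator $\mathcal L_0$ is block triangular with respect to degree. The eigenvalues of its block in degree $j$ are sums of $j$ eigenvalues of $J$, so they are nonzero for $j\ge1$. Thus $\mathcal L_0$ is invertible modulo constants, with an inverse that is smooth in $P$. The constant is determined by $\mathsf E_P\mathcal L_0=0$, which is the stationarity of $\mathcal N(0,\Sigma)$ for the Ornstein–Uhlenbeck process.

Let $R_t=[e^{tJ}X]_2$. Then $h=\int_0^\infty h_t\,dt$, where
$$h_t=e^{t\mathcal L_0}R^3=R_t^3+3(\Sigma_{22}-\mathsf E_PR_t^2)R_t .$$
We have $\partial_iR_t=\ell_i$ and $\mathsf E_P\big[[X]_{i'}R_t\big]=\varsigma_i$. Wick's formula gives
$$\mathsf E_P\big[[X]_{i'}^2\partial_ih_t\big]=3\ell_i(\Sigma_{22}\Sigma_{i'i'}+2\varsigma_i^2),\qquad
\mathsf E_P\big[[X]_{i'}\partial_i^2h_t\big]=6\ell_i^2\varsigma_i,\qquad\partial_i^3h_t=6\ell_i^3 .$$
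Comparison with (3) proves (S-9). ∎

Below, functions built from $\mathcal R$ or $\beta$ are extended to $P\in[-1,1]$ by a fixed smooth cutoff. The cutoff equals one near $[p_1,1]$ and vanishes near $[-1,p_*]$. We use the defining equations of these functions only when $P\ge p_1$.

## S-III Proof of Theorem 1(i)

**A martingale bound.** Suppose that martingale differences $d_j$ satisfy $\|d_j\|_{L^p}\le(Cp)^Ct_j$ for all $p\ge2$, with deterministic $t_j$. The inequalities of Burkholder and Minkowski give
$$\Big\|\sum_jd_j\Big\|_{L^p}\le(Cp)^{C+1}\Big(\sum_jt_j^2\Big)^{1/2}.$$
Take $p=n^{2\omega}$, with $\omega$ so small that $(Cp)^{C+1}\le n^{1/20}/3$ for large $n$. By Markov's inequality,
$$\Big|\sum_jd_j\Big|\le n^{1/20}\Big(\sum_jt_j^2\Big)^{1/2}\tag{S-10}$$
except with probability $\exp(-n^{2\omega})$. We apply (S-10) to at most $2N_n^2$ sums. For large $n$, all these bounds hold with probability at least $1-N_n^{-2}$, and we work on that event.

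**Control of the discriminator.** Let $S(P)\succ0$ solve $J^\top S+SJ=-I$ on $[p_1,1]$. Extend it to a smooth positive definite matrix function on $[-1,1]$. Put $V=x^\top Sx$ and $W=(V+\epsilon^2)^{1/2}$, so that $W$ is comparable to $\rho$. For $P\ge p_1$, Lemma 2 gives
$$\mathbb E_k[n\Delta V]=-\|x\|^2+O(\epsilon^2+\rho^3),\qquad n\Delta V=O_*(\rho).$$
We also have $\Delta W\le\Delta V/(2W)$ and $|\Delta W|\le|\Delta V|/W$. Hence there are $\lambda,\delta_1>0$ such that, whenever $P\ge p_1$ and $\rho\le\delta_1$,
$$\mathbb E_k[n\Delta W]\le-\lambda W+C\epsilon,\qquad n\Delta W=O_*(1).\tag{S-11}$$

Define
$$\bar\rho_k=C_1\big(\|x_0\|e^{-\lambda k/n}+n^{-9/20}\big),\qquad k_*=\min\{k:\ P_k<p_1\ \text{or}\ \rho_k>\bar\rho_k\}.$$
The constant $C_1$ is fixed below. We then take $\delta_0\le\delta_1/(2C_1)$, so that (S-11) applies before $k_*$.

Let $d_j=\mathbf 1_{j<k_*}(\Delta W_j-\mathbb E_j\Delta W_j)$. For $k\le k_*\wedge N_n$, iterating (S-11) gives
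$$W_k\le e^{-\lambda k/n}W_0+C\epsilon+\sum_{j<k}(1-\lambda/n)^{k-1-j}d_j .$$
By (S-10), the sum is at most $Cn^{-9/20}$. These constants do not depend on $C_1$. Choosing $C_1$ large therefore gives $\rho_k\le\bar\rho_k$ for all $k\le k_*\wedge N_n$.

**Control of the feature overlap.** It remains to exclude $P_{k_*}<p_1$ with $k_*\le N_n$. Put $\hat P=P+\epsilon^2\mathcal R\beta_0$. Since $\mathsf E_P\beta_0=\beta(P)$, Lemmas 1–3 give
$$|\hat P-P|\le C\rho^2,\qquad n\Delta\hat P=O_*(\rho),\qquad\mathbb E_k[n\Delta\hat P]=\epsilon^2\beta(P)+O(\rho^3),$$
the last for $P\ge p_1$. Let $j<k\le k_*\wedge N_n$ and $t=(k-j)/n^2$. Applying (S-10) to the centered increments stopped at $k_*$, we get
$$\hat P_k-\hat P_j\ge\frac1{n^2}\sum_{l=j}^{k-1}\beta(P_l)-\frac Cn\sum_{l=j}^{k-1}\bar\rho_l^3-n^{-19/20}\Big(\sum_{l=j}^{k-1}\bar\rho_l^2\Big)^{1/2}.$$
The last two terms have total size at most $C\delta_0^3+Cn^{-7/20}(1+t)$.

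Suppose that $k=k_*\le N_n$, and fix $p_2\in(p_1,\min\{p_0,\bar p\})$. Let $j$ be the last time before $k$ with $P_j\ge p_2$. For $j<l<k$, Claim 1 gives $\beta(P_l)\ge\beta_{\min}:=\min_{[p_1,p_2]}\beta>0$. The term $l=j$ contributes $O(n^{-2})$. Consequently
$$p_1-p_2>P_k-P_j\ge(\beta_{\min}-o(1))\,t-C\delta_0^2-o(1).$$
This is impossible for small $\delta_0$ and large $n$. Thus
$$\mathbb P(k_*\le N_n)\le N_n^{-2},\tag{S-12}$$
which proves part (i) for any $\gamma\le\lambda$. ∎

## S-IV Proof of Theorem 1(ii)

**Lemma 4.** *There are an integer $M$ and a linear map $\mathcal T$, from smooth functions on $\mathcal M$ to functions of $(x,P,\theta)$, such that*
$$|\mathcal T\varphi-\varphi|\le C(\epsilon^2+\rho^3)\|\varphi\|_{C^M}\tag{S-13}$$
*and, for $P\ge p_1$,*
$$\big|\mathbb E_k\Delta\mathcal T\varphi-n^{-3}\mathcal A\varphi\big|\le Cn^{-1}\rho^5\|\varphi\|_{C^M}.\tag{S-14}$$

*Proof.* We add three corrections to $\varphi$.

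The first is $\epsilon^3U_3h$, which cancels the leading term of (S-6). By Lemma 2 and (S-9),
$$\mathbb E_k\big[n\Delta(\varphi+\epsilon^3U_3h)\big]=\epsilon^4(U_4+U_3\mathcal L_1h)+O(\rho^5).$$
Define $\mathcal A_P\varphi=\mathsf E_P[U_4+U_3\mathcal L_1h]$. From $\mathsf E_PR^4=3\Sigma_{22}^2$ and (S-9), we see that $\mathcal A_{\bar p}$ is the operator $\mathcal A$ in (5).

The second correction replaces $P$ by $\bar p$. Put
$$\varphi_2(P,\theta)=\int_{\bar p}^P\frac{\mathcal A\varphi(\theta)-\mathcal A_p\varphi(\theta)}{\beta(p)}\,dp .$$
The integrand is smooth on $(p_*,1]$, because the only zero of $\beta$ is simple and the numerator vanishes there. Lemma 1 and Taylor's formula give
$$\mathbb E_k[n\Delta(\epsilon^2\varphi_2)]=\epsilon^4\beta_0\,\partial_P\varphi_2+O(\epsilon^2\rho^3).$$

The total coefficient of $\epsilon^4$ is now
$$\psi=U_4+U_3\mathcal L_1h+\beta_0\,\partial_P\varphi_2 .$$
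This polynomial has degree at most four, and $\mathsf E_P\psi=\mathcal A\varphi$ for every $P\ge p_1$. The third correction replaces it by its mean. By Lemmas 2 and 3,
$$\mathbb E_k[n\Delta(\epsilon^4\mathcal R\psi)]=\epsilon^4(\mathcal A\varphi-\psi)+O(\rho^5).$$

We therefore set
$$\mathcal T\varphi=\varphi+\epsilon^2\varphi_2+\epsilon^3U_3h+\epsilon^4\mathcal R\psi .$$
Adding the three estimates and dividing by $n$ gives (S-14). The bound (S-13) follows from the degrees of the corrections. All coefficients are linear in finitely many derivatives of $\varphi$, which gives the stated dependence on $\|\varphi\|_{C^M}$. ∎

We can now finish the proof. Subtracting a constant, assume that $\int\varphi\,d\pi=0$. An elliptic diffusion with smooth coefficients on a compact connected manifold has a smooth positive transition density. Doeblin's theorem gives exponential decay of $\|e^{s\mathcal A}\varphi\|_\infty$. Smoothing by the time-one density extends this decay to all derivatives for $s\ge1$, and the derivatives are bounded for $s\le1$ because $\varphi$ is smooth. So for some $\gamma\in(0,\lambda]$,
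$$\|e^{s\mathcal A}\varphi\|_{C^{M+4}}\le C_\varphi e^{-\gamma s}\qquad(s\ge0).\tag{S-15}$$

Fix $k\le N_n$. For $0\le j\le k$, let
$$\varphi^{(j)}=e^{(k-j)n^{-3}\mathcal A}\varphi,\qquad\Phi_j=(\mathcal T\varphi^{(j)})(x_j,P_j,\theta_j).$$
By (S-15), in the $C^M$ norm,
$$\varphi^{(j+1)}-\varphi^{(j)}=-n^{-3}\mathcal A\varphi^{(j+1)}+O\big(n^{-6}e^{-\gamma(k-j)/n^3}\big).$$
Apply (S-14) to $\varphi^{(j+1)}$ and (S-13) to this difference. The two terms $n^{-3}\mathcal A\varphi^{(j+1)}$ cancel. Since $n^{-3}(\epsilon^2+\rho^3)+n^{-6}\le Cn^{-1}\rho^5$, we obtain, on the event $\{j<k_*\}$,
$$|\mathbb E_j[\Phi_{j+1}-\Phi_j]|\le C_\varphi\,n^{-1}\bar\rho_j^5\,e^{-\gamma(k-j)/n^3}.$$
The $\Phi_j$ are uniformly bounded. By (S-12), the events $\{j\ge k_*\}$ therefore contribute at most $C_\varphi/N_n$ in total. Summing over $j$ yields
$$|\mathbb E\Phi_k-\Phi_0|\le C_\varphi\big(\|x_0\|^5e^{-\gamma k/n^3}+n^2\cdot n^{-9/4}\big).$$

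At the two endpoints, (S-12), (S-13) and (S-15) give
$$|\mathbb E\Phi_k-\mathbb E\varphi(\theta_k)|\le C_\varphi(n^{-1}+\bar\rho_k^3),$$
$$|\Phi_0-\mathbb E\varphi(\Theta_{k/n^3})|\le C_\varphi(n^{-1}+\|x_0\|^3)\,e^{-\gamma k/n^3}.$$
The last three bounds prove part (ii). ∎

## S-V Proofs of the results in Section 4

**Proof of Corollary 1.** Both runs have the same operator $\mathcal A$. We use the smaller of their two values of $\omega$, and likewise for $\delta_0$. Theorem 1 gives the first assertion for smooth $\varphi$, and uniform approximation extends it to continuous $\varphi$. For different initial states and $k\ge k_n$, both expectations tend to $\int\varphi\,d\pi$ by (S-15).

Now take $\varphi(\theta)=W_1(\nu_\theta,\nu)$, which is continuous by (A.3). The triangle inequality gives
$$\mathbb E_\nu W_1(\nu_{\theta_k},\nu)+\mathbb E_{\nu'}W_1(\nu_{\theta_k},\nu')\ge W_1(\nu,\nu')+\mathbb E_\nu\varphi(\theta_k)-\mathbb E_{\nu'}\varphi(\theta_k),$$
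and the lower bound follows. ∎

**Proof of Theorem 2.** In Example 1, $\nabla\Gamma$ is the tangential projection of a uniformly chosen coordinate vector. Hence $\mathcal D$ is $1/L$ times the Laplace–Beltrami operator. So (5) is a Langevin diffusion with stationary law (7).

The potential $\Psi$ does not depend on $\hat\tau$, so $\pi$ concentrates on $\arg\max\Psi$ as $\hat\tau\to0$. Choose a smooth $\varphi$ with values in $[0,1]$ that vanishes near this set and equals one at distance $\delta$ or more. For small $\hat\tau$ we have $\int\varphi\,d\pi<\delta/2$. Theorem 1 and (S-15) now give the probability bound.

At a maximizer, there are Lagrange multipliers $\lambda_0,\lambda_1$ such that, for every $j$,
$$\langle\tilde f'''\rangle\sigma^4\,\theta_j^3+\langle\tilde f''\rangle\big(Am_3-B\tilde m_3(\theta)\big)\theta_j^2=\lambda_0+\lambda_1\theta_j .$$
If $\langle\tilde f'''\rangle\ne0$, all coordinates are roots of one cubic polynomial. This proves (a).

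In case (b), maximizing $\Psi$ means minimizing $\tilde m_4=1+\frac1L\sum_j(\theta_j^2-1)^2$. For even $L$, the minimizers on $\mathcal M$ are exactly the balanced vectors of signs. ∎

**Proof of Theorem 3.** Here $\chi=\tau\eta\langle f^2\rangle$. Fix $\tau$ with $\chi<\kappa$, so that (A.4) holds for all small $\tilde\tau$.

*Step 1: $\bar p\to1$ as $\tilde\tau\to0$.* Set $\tilde\tau=0$ and take $P\in(p_*,1)$. In the coordinates $(Q-PR,R)$, the off-diagonal entries of the drift matrix are $\tau\kappa P(1-P^2)$ and $\tau\kappa P$. Both are positive, so its exponential has positive entries at positive times. In these coordinates, the noise covariance is
$$2\tau\chi\operatorname{diag}(1-P^2,1)+\tau^2\langle f^2\rangle\big[(1-P^2,P)^{\otimes2}+(0,1)^{\otimes2}\big].$$
It has nonnegative entries and a positive diagonal. The formula $\Sigma=\int_0^\infty e^{tJ}Ge^{tJ^\top}dt$ thus gives
$$\Sigma_{12}-P\Sigma_{22}=\mathsf E_P[(Q-PR)R]>0.$$
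By continuity, $\beta(P)/\tilde\tau>0$ for small positive $\tilde\tau$, and Claim 1 gives $\bar p>P$. This holds for $P$ arbitrarily close to $1$.

*Step 2: the limiting coefficients.* At $(\tilde\tau,P)=(0,1)$, the matrix $J$ has the double eigenvalue $-\tau\chi$. Therefore $\Sigma$ and the $I_i$ are continuous there. With $\mathbf 1=(1,1)^\top$, we have
$$J\mathbf 1=-\tau\chi\mathbf 1,\qquad b_1=-b_2=\tau\mathbf 1,\qquad b_3=0,\qquad\Sigma=\sigma_0^2\mathbf 1\mathbf 1^\top,$$
where $\sigma_0^2=1+1/\eta$. So $\ell_1=-\ell_2=\tau e^{-\tau\chi t}$, $\ell_3=0$ and $\varsigma_i=\sigma_0^2e^{-\tau\chi t}$. By (3), $A$ and $B$ tend to
$$A_0,\,B_0=\frac1\chi\Big[\tfrac52\langle f''\rangle\sigma_0^4\pm\tau\sigma_0^2\langle(f^2)'\rangle+\tfrac13\tau^2\langle f^3\rangle\Big],$$
with the plus sign for $A_0$. Up to an additive constant, $\Psi$ converges uniformly to
$$\Psi_\tau=-\tfrac1{12}\langle f''\rangle B_0\Big(\tilde m_3-\frac{A_0}{B_0}m_3\Big)^2+\tfrac18\langle f'''\rangle\sigma_0^4\,\tilde m_4 .$$
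Here $\tau$ is taken small enough that $B_0\ne0$.

*Step 3: small $\tau$.* As $\tau\to0$, the coefficient $\langle f''\rangle B_0$ is positive and of order $1/\tau$, while $A_0/B_0=1+O(\tau)$. Let $\theta^\tau$ maximize $\Psi_\tau$, and take $\theta^\circ\in\mathcal S$. The inequality $\Psi_\tau(\theta^\tau)\ge\Psi_\tau(\theta^\circ)$ reads
$$\tfrac1{12}\langle f''\rangle B_0\Big(\tilde m_3(\theta^\tau)-\frac{A_0}{B_0}m_3\Big)^2\le\tfrac18\langle f'''\rangle\sigma_0^4\big(\tilde m_4(\theta^\tau)-\tilde m_4(\theta^\circ)\big)+O(\tau).$$
The right side is bounded, so $\tilde m_3(\theta^\tau)\to m_3$. The left side is nonnegative, so every limit point of $\theta^\tau$ lies in $\mathcal S$.

Now choose $\tau$ so that all maximizers of $\Psi_\tau$ are within $\delta/3$ of $\mathcal S$. Next choose $\tilde\tau$ so that $\bar p>1-\delta$ and all maximizers of $\Psi$ are within $2\delta/3$ of $\mathcal S$. Finally choose $\hat\tau$ small and apply (7). ∎
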